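# Certifying Individual Predictions against Sampling Error via Subsampled Posteriors and Localized Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes bounds certify a network's average risk. They do not say whether one confident prediction would survive retraining on fresh data. Neither does the Gibbs posterior, whose log-odds can reach order $\sqrt N$ by chance. We prove that averaging the posterior over random subsamples repairs this, for i.i.d. data, bounded loss, and any prior and architecture. At a fixed input, in distribution or not, a label that retraining overturns at least half the time reaches confidence $1-\varepsilon$ with probability at most $\varepsilon^{s^*-o(1)}$. No complexity term appears, and we find the optimal $s^*$ for every temperature and subsampling rate. For any algorithm on which single examples have vanishing influence, we also obtain the sharp constant: $K$ half-sample networks all agree on a given such label with probability at most $1/(K+1)+o(1)$. Finally, the Gibbs certificate extends to all inputs at once, including adversarial ones, at the price of a localized PAC-Bayes complexity. These certificates control sampling error. They do not control systematic error.

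## 1 Introduction

A clinician who consults a classifier has to act on a single case. An average error rate does not tell her whether this prediction reflects the population or an accident of the training sample. Practitioners use ensemble agreement and posterior confidence for that purpose. The usual justifications rely on a correct model or a limit theorem, and neither is generally available for deep networks.

Dong [1] asks for certificates of both risks and individual predictions, using Catoni's localized priors [2]. The per-prediction statement there applies Markov's inequality to the risk bound. It limits how many in-distribution examples have large loss, but it cannot identify them, because the loss depends on the unknown label. In fact no method can certify correctness at an arbitrary input without assumptions: changing a label on a null set leaves the data unchanged. We therefore certify the **probability that retraining on fresh data changes the prediction**.

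Two finite-sample approaches to this kind of guarantee are known. Freund, Mansour and Schapire [3] certify agreement with the population Gibbs vote when the log-odds exceed order $\lambda/\sqrt N+\lambda^2/N$, where $\lambda$ is the inverse temperature. This threshold is bounded only for $\lambda\lesssim\sqrt N$, while fast PAC-Bayes rates use $\lambda\asymp N$. Alternatively, one can train on disjoint shards [4], leaving each network about $N/\log_2(1/\delta)$ examples at confidence $1-\delta$.

We use overlapping subsamples, each holding any fixed fraction $q<1$ of the data. The difficulty is that all the networks then share the luck of one sample. We show that, when no single example is decisive, the effect of this shared luck has a bound that does not depend on the model.

In summary, for i.i.d. data we prove:

1. a fixed-input certificate with the optimal exponent, for Gibbs posteriors with bounded loss (Theorem 3.1);
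2. a comparison showing that a one-dimensional Gaussian model is the worst case for any algorithm, up to a remainder that measures single-example influence (Theorem 3.2);
3. a reverse PAC-Bayes inequality, under which localized complexity certifies all inputs at once for the same Gibbs posteriors (Theorem 3.4).

## 2 PAC-Bayes Preliminaries and Notation

Let $S=(z_1,\dots,z_N)$ be i.i.d., let $\pi$ be a prior, and let $f_\theta$ be a predictor with loss $\ell(\theta;z)\in[0,1]$. Write $r_S$ and $R$ for the empirical and population risks, and $\rho[\cdot]$ for expectation under $\rho$. Set
$$\beta=\lambda/N>0,\qquad Z_\lambda=\pi[e^{-\lambda r_S}],\qquad \pi_\xi\propto\pi\,e^{-\xi\lambda r_S}.$$
The measure $\pi_\xi$ is the localized prior. At the Gibbs posterior, the localized risk bound has numerator $\log Z_{\xi\lambda}-\log Z_\lambda$ plus a confidence term [1, 2].

Let $J$ contain each index independently with probability $q\in(0,1)$. Define
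$$L_J(\theta)=\sum_{i\in J}\ell(\theta;z_i),\qquad \rho_J\propto\pi\,e^{-\beta L_J},\qquad \hat\rho_S=\mathbf E_J\,\rho_J,\qquad \bar\rho=\mathbf E_S\,\hat\rho_S .$$
The **subsampled posterior** $\hat\rho_S$ is determined by the data. The **retraining law** $\bar\rho$ is unknown. It is the law of a network trained on a fresh sample of size $\mathrm{Bin}(N,q)$. For an input $x$ and a label $y$, put
$$U=\hat\rho_S\{f_\theta(x)\ne y\},\qquad \bar U=\bar\rho\{f_\theta(x)\ne y\}.$$
We call $y$ **fragile** at $x$ if $\bar U\ge1/2$. If $K$ networks are trained on independently drawn subsamples of $S$, the number $M$ that dissent from $y$ is conditionally $\mathrm{Bin}(K,U)$.

These definitions extend to any algorithm. Let $\tilde z_i=z_i$ for $i\in J$, and $\tilde z_i=*$ otherwise. For a function $F$ of the masked sample $(\tilde z_1,\dots,\tilde z_N)$, write $U=\mathbf E_JF$ and $\bar U=\mathbf EF$. Above, $F$ is the probability, over the training seed, that $f_\theta(x)\neq y$.

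For the Gibbs posterior, adding an example $i\notin J$ gives
$$e^{-\beta}\le\frac{d\rho_{J\cup\{i\}}}{d\rho_J}=\frac{e^{-\beta\ell(\theta;z_i)}}{\rho_J[e^{-\beta\ell(\cdot\,;z_i)}]}\le e^{\beta}.\tag{1}$$

## 3 Certificates for Individual Predictions

Call a pair $p\in(0,1)$, $s>0$ **admissible** for $(q,\beta)$ if
$$\frac{1-(1-q+qe^\beta)^{-s}}{s}\ \ge\ q\,\frac{e^{p\beta}-1}{p}.\tag{2}$$
Let $s^*$ be the positive root of $1-(1-q+qe^\beta)^{-s}=sq\beta$. It exists because $\log(1-q+qe^\beta)>q\beta$. Every $s<s^*$ is admissible with sufficiently small $p$. For half-samples at $\lambda=N$ we have $s^*\approx0.72$, and $p=s=1/4$ is admissible.

**Theorem 3.1** (Fixed-Input Certificate). *Consider the subsampled Gibbs posterior, a pair $(x,y)$ chosen independently of the data, and admissible $(p,s)$. Then $\mathbf E[U^{-s}]\le\bar U^{-s/p}$. Hence, with probability at least $1-\delta$,*
$$\bar U\le\delta^{-p/s}\,U^{p}.\tag{3}$$
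*If $s\le1$, both statements also hold with $(M+1)/(K+1)$ in place of $U$. Moreover, for fixed $q$ and $\beta$,*
$$\sup\ \mathbf P(U\le\varepsilon)=\varepsilon^{s^*+o(1)}\qquad(\varepsilon\to0),$$
*where the supremum is over all sample sizes, distributions, models, priors, losses in $[0,1]$ and fragile labels.*

*Proof sketch.* We prove a reverse hypercontractive inequality for subsampling. Such an inequality fails for arbitrary functions, because a decisive kind of example may be missing from $S$. Under (1), it reduces to a scalar inequality equivalent to (2). Appendix A.1 gives the proof, and Section 4.2 gives the matching example. $\square$

Markov's inequality also gives $U\le\bar U/\delta$ with probability at least $1-\delta$. So $\log(1/U)$ and $\log(1/\bar U)$ agree up to a constant factor and an additive $O(\log(1/\delta))$, however large the network is.

We next find the exact worst case when single examples have little influence. For any $F$, let $m_i(a_1,\dots,a_i)=\mathbf EF(a_1,\dots,a_i,\tilde z_{i+1},\dots,\tilde z_N)$. The **influence** of example $i$ is
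$$d_i=m_i(\tilde z_1,\dots,\tilde z_{i-1},z_i)-m_i(\tilde z_1,\dots,\tilde z_{i-1},*).$$
With $\Phi$ the normal distribution function and $G\sim\mathcal N(0,1)$, define
$$U^*=\Phi\!\left(\frac{\Phi^{-1}(\bar U)+\sqrt q\,G}{\sqrt{1-q}}\right).$$
This is the limit law of $U$ for an algorithm that thresholds one sample mean. For $q=\bar U=1/2$, it is uniform on $[0,1]$.

**Theorem 3.2** (Gaussian Comparison). *For every measurable $F$ with values in $[0,1]$, every $\tau\in(0,1]$ and every $c\in[0,1]$,*
$$\mathbf E(c-U)_+\le\mathbf E(c-U^*)_++\mathcal E,\qquad \mathcal E=C_q\,\tau\log\frac e\tau+2\sum_{i=1}^N\mathbf E\big[|d_i|\,\mathbf 1\{|d_i|>\tau\}\big],$$
*where $C_q$ depends only on $q$. For the Gibbs posterior with $\beta\le1$, one can take $\mathcal E=C_q\beta\log(e/\beta)$.*

*Proof sketch.* We reveal the examples one at a time and track the conditional mean of $F$. Alongside it we move the threshold $c$, using only the randomness of the mask. A Gaussian copula of the two processes is a submartingale up to cubic terms. Averaging over the mask returns the threshold to $c$. Appendix A.2 gives the proof. $\square$

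The remainder vanishes whenever the influences tend to zero uniformly, at any speed. For Gibbs posteriors this covers all $\lambda=o(N)$. The prediction need not have a limit distribution.

**Corollary 3.3** (Half-Sample Ensembles). *Let $q=1/2$, and let $j$ be an integer with $0\le j<K/2$.*

*(a) For any algorithm and any fixed fragile label,*
$$\mathbf P(M\le j)\le\frac{2j+1}{K+1}+\frac{K}{j+1}\,\mathcal E .$$

*(b) Suppose that adding any one example to any dataset changes a real prediction $T=f_\theta(x)$ by at most $\gamma$ in expected absolute value over the seed. Let $T_{(1)}\le\dots\le T_{(K)}$ be the ensemble's predictions, let $h\ge\gamma>0$, and fix a median of $T$ under retraining. The interval $[T_{(j+1)}-h,\ T_{(K-j)}+h]$ misses this median with probability at most*
$$\frac{2(2j+1)}{K+1}+\frac{CK}{j+1}\,\frac\gamma h\log\frac{eh}\gamma,$$
*where $C$ is an absolute constant.*

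For example, nineteen half-sample networks are unanimous on a given fragile label with probability at most $0.05+19\mathcal E$. Part (b) needs neither a posterior nor injected noise. Its hypothesis is the kind of stability studied for SGD in [5].

---

**Algorithm 1:** Selective Prediction with Half-Sample Posteriors

**Input:** sample $S$, level $\alpha\in(0,1)$, ensemble size $K\ge1/\alpha-1$.

1. For $k=1,\dots,K$, draw a mask $J_k$ with $q=1/2$, and draw $\theta_k\sim\rho_{J_k}$.
2. At an input $x$, let $y$ be the plurality label and $M$ the number of dissenters.
3. Return $y$ if $(2M+1)/(K+1)\le\alpha$. Otherwise reject.

---

Suppose the label set is finite and $\beta\le1$. At any fixed input, Algorithm 1 returns a fragile label with probability at most $3(\alpha+3\mathcal E/\alpha)$. The leading factor 3 can be dropped if some label is not fragile. If $\ell$ dominates the 0–1 loss, the in-distribution rejection probability is at most
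$$\frac3\alpha\,\bar\rho[R]\ \le\ \frac3\alpha\,\inf_\nu\frac{\beta\,\nu[R]+\mathrm{KL}(\nu\|\pi)/(qN)}{1-e^{-\beta}}.\tag{4}$$
Appendix A.3 proves these statements. As in [1], the risk bound controls how often we reject. Theorem 3.2 supplies the guarantee on what we accept.

An adversary may choose the input after seeing $S$, and this is where localization enters. Let
$$\mathcal I=\mathbf E\,\mathrm{KL}(\rho_J\|\bar\rho)=\min_{\pi'}\mathbf E\,\mathrm{KL}(\rho_J\|\pi').$$
The minimum is over priors that may depend on the data distribution, so $\mathcal I$ is the PAC-Bayes complexity under the best such localization. For $a>1$ and any probability measure $\pi'\gg\pi$, define the empirical complexity
$$\mathcal C_S(\pi')=\frac1{2a}\log\mathbf E_J\,\pi'\!\left[\Big(\frac{d\rho_J}{d\pi'}\Big)^{2a}\right].$$

**Theorem 3.4** (All-Input Certificate). *Consider the subsampled Gibbs posterior.*

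*(a) For admissible $(p,s)$, with probability at least $1-\delta$,*
$$\mathrm{KL}(\bar\rho\|\hat\rho_S)\le\mathcal K:=\frac{1-p}p\,\mathcal I+\frac1s\log\frac1\delta.$$
*On this event, $\bar U\log(1/U)\le\mathcal K+\log2$ for all $(x,y)$ simultaneously.*

*(b) Suppose $q(e^\beta-1)<\beta$, which includes $q=1/2$ with $\lambda\le N$. There are $a>1$ and $t>0$, depending only on $(q,\beta)$, such that with probability at least $1-\delta$,*
$$\bar U^{\,1+t}\le\frac1\delta\Big(U^{1/(2a-1)}\,e^{\mathcal C_S(\pi')}\Big)^{t}\tag{5}$$
*for all $(x,y)$ and all $\pi'$, including data-dependent ones. For $0\le\xi\le q(1-e^{-2a\beta})/(2a\beta)$,*
$$\mathcal C_S(\pi_\xi)\le\log Z_{\xi\lambda}-\log Z_\lambda .$$

*Proof sketch.* We apply the inequality behind Theorem 3.1 to the posterior density at each $\theta$, and then integrate over $\theta$. The resulting event does not mention any input. Appendix A.4 gives the proof. $\square$

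The quantity that certifies the risk in [1] thus also certifies every prediction whose log-confidence exceeds a constant multiple of it, plus a confidence term.

Smaller subsamples lower the price. If $\beta\le1$ and $q(1+s)\le1/4$, then $p=1-2q(1+s)$ is admissible, and $\mathcal K\le4q(1+s)\mathcal I+s^{-1}\log(1/\delta)$. By Pinsker's inequality, $\sup_{x,y}|U-\bar U|\to0$ in probability whenever $q(1+\mathcal I)\to0$.

## 4 Exactly Solvable Examples

We report no experiments. The following examples, all with 0–1 loss, show what cannot be improved.

### 4.1 Subsampling Is Needed, and $1/(K+1)$ Is Sharp

Take fair random labels $y_i=\pm1$ and a uniform prior on the two constant classifiers, a standard example of overconfidence [6]. Both labels are fragile, and $\mathcal I\le\log2$. Yet the full-data Gibbs posterior has log-odds $\beta\sum_iy_i$, of order $\beta\sqrt N$. Passing to $\pi_\xi$ only multiplies them by $\xi$.

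Now take $q=1/2$ and $\sqrt N\ll\lambda\ll N$. Given $S$, the sum $\sum_{i\in J}y_i$ has mean $\frac12\sum_iy_i$ and variance $N/4$. For $y=+1$, the central limit theorem gives
$$U=\Phi\Big(-N^{-1/2}\sum_iy_i\Big)+o(1).$$
This is asymptotically uniform, so $\mathbf P(M=0)\to1/(K+1)$.

### 4.2 The Exponent $s^*$ Is Sharp

Take two networks with $f_{\theta_1}(x)=y\ne f_{\theta_0}(x)$. Suppose $\theta_0$ never errs, while $\theta_1$ errs on a set of probability $\mu/N$. Give $\theta_0$ prior odds $e^{-\beta(q\mu-\mu^{2/3})}$.

Let $N\to\infty$. The number $n$ of examples in the error set becomes $\mathrm{Poisson}(\mu)$, and the number retained becomes $\mathrm{Poisson}(q\mu)$. Hence $\bar U\to1$ as $\mu\to\infty$, and $y$ is fragile.

Put $w=1-q+qe^\beta$ and $v=w^{-s^*}$. A probability is at most its odds, so
$$U\le w^ne^{-\beta(q\mu-\mu^{2/3})}.$$
The event $n=\lfloor v\mu\rfloor$ has probability $\exp\{-\mu(1-v+v\log v)+o(\mu)\}$. On this event, $\log(1/U)\ge\mu(q\beta-v\log w)-o(\mu)$. The definition of $s^*$ gives
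$$s^*(q\beta-v\log w)=1-v+v\log v>0,$$
which proves the lower bound in Theorem 3.1.

The same model shows that some limit on influence is needed. Fix $q\mu$ slightly above $\log2$, let $\beta\to\infty$, and then send the prior odds to zero. The label is fragile, but $U\to0$ with probability close to $2^{-1/q}$. For half-samples this is $1/4$, whatever the ensemble size.

### 4.3 Adversarial Inputs Require a Complexity Term

Let $N=d$, let $\pi$ be uniform on $\{\pm1\}^d$, and predict $+1$ exactly when $\langle\theta,x\rangle>0$. Training inputs are uniformly random basis vectors. Then $\mathcal I\le d\log2$. With probability tending to one, at least $d/3$ coordinates occur exactly once in $S$, and at least $d/3$ never occur.

*An attack on the ensemble.* With fair random labels, $\bar\rho$ is uniform, so $+1$ is fragile at every input. Under $\hat\rho_S$ the coordinates are independent, and those seen once have absolute mean $q\tanh(\beta/2)$. Let $x$ be the vector of signs of the coordinate means. Hoeffding's inequality gives
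$$U\le\exp\{-dq^2\tanh^2(\beta/2)/18\}.$$
So the dependence on $\mathcal I$ in Theorem 3.4(a) cannot be sublinear.

*A limit for every method.* Instead label coordinate $i$ by $y_i^*$, with $y^*$ uniformly random. Let $x^*$ equal $y^*$ on the unseen coordinates and zero elsewhere. If there are at least $d/3$ of these, a fresh subsample covers $\Omega(d)$ of them except with probability $e^{-\Omega(d)}$, by McDiarmid's inequality. Hoeffding's inequality then gives $\bar U\le e^{-\Omega(d)}$ at $(x^*,+1)$.

Let $x'$ carry independent random signs on the same coordinates. Then $(S,x')$ and $(S,x^*)$ have the same law. Given $(S,x')$, the label $+1$ is fragile at $x'$ with probability at least $1/2$, by negating the unseen part of $y^*$.

Consider any method that, for every distribution, accepts no fragile label at any input with probability at least $1-\delta$. It accepts $+1$ at $x'$ with probability at most $2\delta$. The same therefore holds at $x^*$, although that prediction is exponentially stable.

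## 5 Related Work

The closest per-input guarantee is that of Freund, Mansour and Schapire [3]. Their target is the population Gibbs vote, while ours is the retraining law. Bagged posteriors were advocated by Bühlmann [7] and analyzed by Huggins and Miller [6], who establish reproducibility asymptotically or in specific models. Our guarantees are finite-sample and uniform over models.

Hartigan [8] obtained the constant $1/(K+1)$ for subsample means under symmetry. Classical subsampling theory assumes asymptotic linearity [9], or a limit law and $q\to0$ [10]. Austern and Syrgkanis [11] study bootstrap limits under stability conditions. Soloff, Barber and Willett [12] prove that bagging is stable under deleting one example, whereas we replace the whole sample. Disjoint shards [4] and complementary pairs [13] need no stability, but with half-samples they are subject to the floor of $1/4$ in Section 4.2.

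Reverse hypercontractivity and its proof by tensorization are due to Borell [14]. Mossel, Oleszkiewicz and Sen [15] treat arbitrary product spaces, but their operator resamples from the unknown distribution. Nair and Wang [16] treat the binary erasure channel. Our inequality concerns deletion on arbitrary spaces, under a one-sided ratio bound.

Theorem 3.2 belongs to the "Majority is Stablest" family. For a fixed distribution on a finite set, its limiting form follows from Mossel [17], with errors that depend on the smallest atom. Keevash et al. [18] develop hypercontractivity under a related condition of small influences. The use of the Gaussian copula in a discrete induction comes from De, Mossel and Neeman [19]. The moving threshold gives us a nearly linear remainder that does not depend on the sample space. The factor two for large $j$ in Corollary 3.3 arises as in Meng [20].

For the ordinary Gibbs posterior, Aminian et al. [21] express the generalization gap through the sum of the forward and reverse divergences. Theorem 3.4(a) bounds the reverse divergence by the forward one, which fails without subsampling (Section 4.1). Work on abstention against adversarial examples [22, 23] controls true errors in aggregate, under assumptions on the labeling function. It complements guarantees for a single input.

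## 6 Limitations and Broader Impacts

**Limitations.** A certified label is reproducible. It is correct only if the learner is usually correct at that input. The target sample size is about $qN$, not $N$. Theorems 3.1 and 3.4 are stated for exact Gibbs posteriors. The constants in (3) call for large ensembles, and we have not evaluated $C_q$. For other algorithms, the influence remainder must be bounded by analysis, since a sample cannot reveal the effect of missing examples. Certificate (5) is a function of the data, but we give no efficient way to evaluate it.

**Broader Impacts.** These results can help auditors identify predictions that depend on the particular sample collected. A biased model can be perfectly reproducible, so a certificate should not be presented as evidence of fairness or safety.

## 7 Conclusions

With i.i.d. data and bounded loss, subsampling turns Gibbs posterior confidence into a frequentist statement about one prediction. At a fixed input, the guarantee does not depend on model complexity. Against an adversary, it costs a localized PAC-Bayes complexity, and a cost of that order is unavoidable in the worst case.

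# A Proofs and Formal Statements

## A.1 Proof of Theorem 3.1

For a positive random variable $V$ and $r\ne0$, write $\|V\|_r=(\mathbf EV^r)^{1/r}$. We use the reverse Minkowski inequality: $\|V+W\|_r\ge\|V\|_r+\|W\|_r$ for positive $V,W$ and $r<0$.

**Lemma A.1** (Reverse Hypercontractivity of Subsampling). *Let $F\ge0$ be bounded. Suppose that replacing $*$ by any example, in any coordinate, multiplies $F$ by at most $e^\beta$. If $(p,s)$ is admissible for $(q,\beta)$, then*
$$\mathbf E\big[(\mathbf E_JF)^{-s}\big]\le(\mathbf EF^p)^{-s/p}.$$

*Proof.* Adding a positive constant to $F$ preserves the hypothesis. By monotone convergence, we may therefore assume that $F$ is bounded away from zero. The claim is then $\|\mathbf E_JF\|_{-s}\ge\|F\|_p$.

**A scalar inequality.** Define
$$\chi(w)=\frac{(1-q+qw)^{-s}-1}{s}+q\,\frac{w^p-1}{p}.$$
Then $\chi(1)=0$, and (2) says that $\chi(e^\beta)\le0$. The derivative $\chi'(e^u)$ has the sign of
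$$h(u)=(1+s)\log(1-q+qe^u)-(1-p)u.$$
This function is strictly convex, and $h(0)=0$.

If $h'(0)\ge0$, then $h>0$ on $(0,\infty)$, which would give $\chi(e^\beta)>0$. Hence $h'(0)<0$. It follows that $\chi$ increases on $(0,1]$, and that on $[1,\infty)$ it first decreases and then increases. Thus $\chi\le0$ on $(0,e^\beta]$.

**One example.** Normalize $F(*)=1$ and put $w=F(z_1)\le e^\beta$. Since $\log v\le v-1$,
$$\frac1s\log\mathbf E(1-q+qw)^{-s}+\frac1p\log(1-q+q\,\mathbf Ew^p)\le\mathbf E\chi(w)\le0.$$
This is the claim for $N=1$.

**Induction.** For a value $b$ of the first masked coordinate, let $U_b$ be the average of $F(b,\cdot)$ over the remaining masks, and let $H(b)=\|F(b,\cdot)\|_p$. Then $H(z)\le e^\beta H(*)$, and
$$\mathbf E_JF=(1-q)U_*+qU_{z_1}.$$
Fix $z_1$ and take norms in $z_2,\dots,z_N$. Reverse Minkowski and the induction hypothesis give
$$\|(1-q)U_*+qU_{z_1}\|_{-s}\ge(1-q)H(*)+qH(z_1).$$
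Now take the norm in $z_1$ and apply the one-example case to $H$. The result is at least $\|H\|_p=\|F\|_p$. $\square$

*Proof of Theorem 3.1.* By (1), the lemma applies to $F=\rho_J\{f_\theta(x)\ne y\}$. Since $F\le1$, we have $\mathbf EF^p\ge\bar U$. This proves the moment bound, and Markov's inequality gives (3).

For a finite ensemble,
$$\mathbf E\Big[\frac{K+1}{M+1}\,\Big|\,S\Big]=\frac{1-(1-U)^{K+1}}U\le\frac1U.$$
When $s\le1$, Jensen's inequality transfers the moment bound to $(M+1)/(K+1)$.

For a fragile label, $\mathbf P(U\le\varepsilon)\le2^{s/p}\varepsilon^s$. Letting $s\uparrow s^*$ gives the upper bound on the supremum. Section 4.2 gives the lower bound. $\square$

We also record the admissibility claim made after Theorem 3.4. If $\beta\le1$ and $p=1-2q(1+s)>0$, then
$$h(\beta)\le q(1+s)(e^\beta-1-2\beta)\le0.$$
By convexity, $h\le0$ on $[0,\beta]$, so $\chi(e^\beta)\le0$.

## A.2 Proof of Theorem 3.2

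In this subsection $C$ denotes constants that depend only on $q$. Let $\phi$ be the standard normal density, and put
$$\kappa=\sqrt{1-q},\qquad\underline c=\min(c,1-c),\qquad g(c)=\phi(\Phi^{-1}(c)).$$
The function $g$ is concave, with $g'=-\Phi^{-1}$. The standard Gaussian tail bounds give
$$g(c)\asymp\underline c\,\big(1+|\Phi^{-1}(c)|\big),\qquad|\Phi^{-1}(c)|\le\sqrt{2\log(1/\underline c)}.\tag{6}$$

Let $W,W'$ be jointly Gaussian with standard marginals, correlation $\kappa$ and joint density $\varphi$. Define the copula
$$\Gamma(c,b)=\mathbf P\big(W\le\Phi^{-1}(c),\ W'\le\Phi^{-1}(b)\big)\le\min(c,b).$$
Taking $W'=\kappa W-\sqrt q\,G$, with $G$ independent of $W$, shows that $\Gamma(c,\bar U)=\mathbf E\min(c,U^*)$. It therefore suffices to prove
$$\mathbf E\min(c,U)\ge\Gamma(c,\bar U)-\mathcal E.\tag{7}$$

**Lemma A.2.** *Let $c,b\in(0,1)$, $|\Delta c|\le\underline c/2$ and $|\Delta b|\le\underline b/2$. Put $X=\Delta c/g(c)$ and $Y=\Delta b/g(b)$. Then*
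$$\begin{aligned}\Gamma(c+\Delta c,b+\Delta b)\ \ge\ &\Gamma(c,b)+\nabla\Gamma(c,b)\cdot(\Delta c,\Delta b)\\&+\tfrac12\varphi\big(\Phi^{-1}(c),\Phi^{-1}(b)\big)\,(2XY-\kappa X^2-\kappa Y^2)\\&-C\,g(b)^3(|X|+|Y|)^3/\underline b^{\,2}.\end{aligned}$$

*Proof.* Write $u=\Phi^{-1}(c)$ and $v=\Phi^{-1}(b)$. From $\partial_c\Gamma=\Phi((v-\kappa u)/\sqrt q)$ and symmetry,
$$\partial_c^2\Gamma=-\frac{\kappa\varphi}{g(c)^2},\qquad\partial_c\partial_b\Gamma=\frac{\varphi}{g(c)g(b)},\qquad\partial_b^2\Gamma=-\frac{\kappa\varphi}{g(b)^2}.$$
Consider the segment $(c_t,b_t)=(c+t\Delta c,\,b+t\Delta b)$ for $t\in[0,1]$. Along it, set $X_t=\dot u_t=\Delta c/g(c_t)$ and $Y_t=\dot v_t=\Delta b/g(b_t)$. Then
$$\frac{d^2\Gamma}{dt^2}=\varphi(u_t,v_t)\,(2X_tY_t-\kappa X_t^2-\kappa Y_t^2).$$

We have $\dot X_t=u_tX_t^2$, $\dot Y_t=v_tY_t^2$ and $|\nabla\varphi|\le C(|u|+|v|)\varphi$. The factorization $\varphi(u,v)=\phi(v)\,\phi((u-\kappa v)/\sqrt q)/\sqrt q$ gives $(|u|+|v|)\varphi\le C(1+|v|)\phi(v)$. Hence
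$$\Big|\frac{d^3\Gamma}{dt^3}\Big|\le C(1+|v_t|)\,g(b_t)\,(|X_t|+|Y_t|)^3.$$

By concavity, the ratios $g(c_t)/g(c)$, $g(b_t)/g(b)$ and $\underline{b_t}/\underline b$ lie in $[1/2,3/2]$. By (6),
$$1+|v_t|\le(1+|v_t|)^2\le Cg(b)^2/\underline b^{\,2}.$$
Taylor's theorem completes the proof. $\square$

*Proof of Theorem 3.2.*

**Constructing two martingales.** Let $B_i=\mathbf 1\{i\in J\}$, and let $\mathbf E_i$ denote conditioning on $(z_k,B_k)_{k\le i}$. Abbreviate $m_i=\mathbf E_iF$. Then
$$m_i-m_{i-1}=B_id_i-q\,\mathbf E_{i-1}d_i,$$
and $B_i$ is independent of $d_i$ and the past. Truncate the influences by setting $e_i=d_i\mathbf 1\{|d_i|\le\tau\}$.

Let $\eta=C_0\tau\log(e/\tau)$, with $C_0$ sufficiently large in terms of $q$. If $\eta\ge1/2$, then (7) is trivial for $C_q\ge2C_0$. Otherwise start from $b_0=\bar U$ and $c_0=c$, and define
$$b_i-b_{i-1}=B_ie_i-q\,\mathbf E_{i-1}e_i,\qquad c_i-c_{i-1}=\frac{g(c_{i-1})}{\kappa\,g(b_{i-1})}\,(B_i-q)\,e_i.$$
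Stop at the first time $\sigma\ge0$ with $\min(\underline b_\sigma,\underline c_\sigma)<\eta$, or at $\sigma=N$ if there is none.

By (6), for $i\le\sigma$,
$$|b_i-b_{i-1}|\le2\tau,\qquad|c_i-c_{i-1}|\le C\,\underline c_{i-1}\,\frac\tau\eta\sqrt{\log(e/\eta)}.$$
For large $C_0$, every step therefore satisfies the hypotheses of Lemma A.2.

**The quadratic term is nonnegative on average.** Fix a step $i\le\sigma$. Both increments have conditional mean zero. Put $V=q\,\mathbf E_{i-1}e_i^2/g(b_{i-1})^2$. In the notation of Lemma A.2,
$$\mathbf E_{i-1}X^2=V,\qquad\mathbf E_{i-1}XY=\kappa V,\qquad\mathbf E_{i-1}Y^2\le V.$$
So $\mathbf E_{i-1}[2XY-\kappa X^2-\kappa Y^2]\ge0$. Also, $g(b_{i-1})(|X|+|Y|)\le C(|e_i|+\mathbf E_{i-1}|e_i|)$. Since $|e_i|\le\tau$, the lemma gives
$$\mathbf E_{i-1}\Gamma(c_i,b_i)\ge\Gamma(c_{i-1},b_{i-1})-C\tau\,\frac{\mathbf E_{i-1}e_i^2}{\underline b_{i-1}^{\,2}}.\tag{8}$$

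**Summing the cubic terms.** Let $H(b)=-\log b-\log(1-b)$, so that $H''(b)\ge\underline b^{-2}$. We have $\mathbf E_{i-1}(b_i-b_{i-1})^2\ge q(1-q)\,\mathbf E_{i-1}e_i^2$. Taylor's theorem gives, for $i\le\sigma$,
$$\mathbf E_{i-1}H(b_i)-H(b_{i-1})\ge\frac29\,q(1-q)\,\frac{\mathbf E_{i-1}e_i^2}{\underline b_{i-1}^{\,2}}.$$
If any step is taken, then $\underline b_\sigma\ge\eta/2$, and so $H(b_\sigma)\le2\log(2/\eta)$. As $H\ge0$, summing (8) yields
$$\mathbf E\,\Gamma(c_\sigma,b_\sigma)\ge\Gamma(c,\bar U)-C\tau\log(e/\tau).\tag{9}$$

**Averaging over the mask.** Given all of $S$, the stopped process $c_i$ is a martingale in $B_1,\dots,B_N$. Thus $\mathbf E[c_\sigma\mid S]=c$. Since $\mathbf E[F\mid S]=U$, concavity of the minimum gives
$$\mathbf E\min(c,U)\ge\mathbf E\min(c_\sigma,F).$$

If $\sigma=N$, then $F=m_\sigma$. If $\sigma<N$, we use $\min(c_\sigma,F)\ge c_\sigma F$ together with
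$$\min(c_\sigma,b_\sigma)-c_\sigma b_\sigma\le\min(\underline c_\sigma,\underline b_\sigma)<\eta.$$
In both cases,
$$\mathbf E_\sigma\min(c_\sigma,F)\ge\Gamma(c_\sigma,b_\sigma)-\eta-|m_\sigma-b_\sigma|.$$
Finally, $\mathbf E|m_\sigma-b_\sigma|\le2\sum_i\mathbf E|d_i-e_i|$. Combining these bounds with (9) proves (7).

For the Gibbs posterior, (1) gives $|d_i|\le1-e^{-\beta}\le\beta$, so we may take $\tau=\beta$. $\square$

## A.3 Proof of Corollary 3.3 and the Guarantees for Algorithm 1

**Part (a).** Define
$$\psi(u)=\frac{\mathbf E\,(2j+1-\mathrm{Bin}(K,u))_+}{j+1}.$$
Then $\mathbf P(M\le j)\le\mathbf E\psi(U)$. As the Bernstein polynomial of a convex nonincreasing sequence, $\psi$ is convex and nonincreasing. It can be written as
$$\psi(u)=\psi(1)+|\psi'(1)|(1-u)+\int_0^1\psi''(c)\,(c-u)_+\,dc.$$
The total weight on the functions $(c-u)_+$, including $c=1$, is $|\psi'(0)|=K/(j+1)$.

For $\bar U\ge1/2$, the variable $U^*$ stochastically dominates the uniform law. Theorem 3.2 therefore gives
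$$\mathbf E\psi(U)\le\int_0^1\psi(u)\,du+\frac K{j+1}\,\mathcal E.$$
A binomial with a uniform parameter is uniform on $\{0,\dots,K\}$. Hence the integral equals $(2j+1)/(K+1)$.

**Part (b).** Let $m$ be the median. Let $\zeta$ equal 0 below $m-h$ and 1 above $m$, and be linear in between. Mark each network independently with probability $\zeta(T)$.

The marking probability $F$ has mean at least $1/2$ and influences at most $\gamma/h$. If $m>T_{(K-j)}+h$, then at most $j$ networks are marked. Apply the argument of part (a) with $\tau=\gamma/h$, and repeat it for $-T$. $\square$

**Acceptance of fragile labels.** Let $j$ be the largest integer with $2j+1\le\alpha(K+1)$. Then $3(j+1)\ge2j+3>\alpha(K+1)$, so $K/(j+1)\le3/\alpha$.

If some label is not fragile, all the other labels form one group of $\bar\rho$-mass below $1/2$. Otherwise, start from single labels and merge the two lightest groups until at most three remain. Each group then has mass at most $1/2$.

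If the algorithm returns a label in a given group, at most $j$ networks predict outside that group. Apply the argument of part (a) to each group and take a union bound.

**Rejection.** A rejection implies that at least $j+1$ networks miss the true label. Markov's inequality bounds its probability by $3\bar\rho[R]/\alpha$.

The second inequality in (4) is Catoni's standard argument [2]. By convexity,
$$\mathbf Ee^{-\beta L_J(\theta)}\le e^{-qN(1-e^{-\beta})R(\theta)}.$$
The Donsker–Varadhan formula and Jensen's inequality give
$$qN(1-e^{-\beta})\,\bar\rho[R]\le\mathbf E\big[\beta\rho_J[L_J]+\mathrm{KL}(\rho_J\|\pi)\big].$$
Since $\rho_J$ minimizes the bracket, the right side is at most $\beta qN\nu[R]+\mathrm{KL}(\nu\|\pi)$ for every fixed $\nu$. $\square$

## A.4 Proof of Theorem 3.4

Put $F_\theta=(d\rho_J/d\bar\rho)(\theta)$ and $U_\theta=\mathbf E_JF_\theta=(d\hat\rho_S/d\bar\rho)(\theta)$. These densities are bounded above and away from zero, because the loss is bounded. For each $\theta$ we have $\mathbf EF_\theta=1$, and by (1) the function $F_\theta$ satisfies the hypothesis of Lemma A.1.

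**Part (a).** Let $\iota(\theta)=\mathbf E[F_\theta\log F_\theta]$, so that $\bar\rho[\iota]=\mathcal I$. Jensen's inequality under the density $F_\theta$ gives $\mathbf EF_\theta^p\ge e^{-(1-p)\iota(\theta)}$. By Lemma A.1,
$$\mathbf E_S\exp\Big\{s\Big(-\log U_\theta-\frac{1-p}p\,\iota(\theta)\Big)\Big\}\le1.$$
Integrate against $\bar\rho$, and move that integral inside the exponential by Jensen's inequality:
$$\mathbf E_S\exp\Big\{s\Big(\mathrm{KL}(\bar\rho\|\hat\rho_S)-\frac{1-p}p\,\mathcal I\Big)\Big\}\le1.$$
Markov's inequality proves the first claim. By data processing, every event $A$ satisfies
$$\mathrm{KL}(\bar\rho\|\hat\rho_S)\ge\bar\rho(A)\log\frac1{\hat\rho_S(A)}-\log2,$$
which proves the second.

**Part (b): an empirical envelope.** Choose $a>1$ and $t>0$ with
$$\frac{1-(1-q+qe^{a\beta})^{-t/a}}{t}\ge q(e^\beta-1).$$
This is possible because the left side tends to $\beta$ as $t\to0$ and then $a\to\infty$. The inequality says that $(1/a,\,t/a)$ is admissible for $(q,a\beta)$.

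For $k\ge1$, let $V_k(\theta)=(\mathbf E_JF_\theta^k)^{1/k}$. Lemma A.1 applied to $F_\theta^a$ gives $\mathbf E_SV_a(\theta)^{-t}\le1$. So with probability at least $1-\delta$, we have $\bar\rho[V_a^{-t}]\le1/\delta$. On that event, Hölder's inequality gives, for every $A$,
$$\bar\rho(A)^{1+t}\le\bar\rho[V_a^{-t}]\;\bar\rho[\mathbf 1_AV_a]^t\le\delta^{-1}\,\bar\rho[\mathbf 1_AV_a]^t.$$

**Introducing the prior.** Let $\omega=1/(2a-1)$, so that $1/a=\omega+(1-\omega)/(2a)$. Interpolation of norms gives $V_a\le V_1^\omega V_{2a}^{1-\omega}$. By Hölder's inequality again,
$$\bar\rho[\mathbf 1_AV_a]\le\hat\rho_S(A)^\omega\;\bar\rho[V_{2a}]^{1-\omega}.$$
The last integral does not depend on the dominating measure. For every $\pi'\gg\pi$, Jensen's inequality gives
$$1\le\bar\rho[V_{2a}]=\pi'\Big[\big(\mathbf E_J(d\rho_J/d\pi')^{2a}\big)^{1/(2a)}\Big]\le e^{\mathcal C_S(\pi')}.$$
These steps hold for each fixed $S$, so $A$ and $\pi'$ may depend on the data. This proves (5).

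**The localized prior.** Let $L=Nr_S$. Since $L_J\le L$, we have $\pi[e^{-\beta L_J}]\ge Z_\lambda$. Hence
$$\frac{d\rho_J}{d\pi_\xi}\le\frac{Z_{\xi\lambda}}{Z_\lambda}\,e^{\xi\beta L-\beta L_J}.$$
Independence of the masks and convexity give
$$\mathbf E_Je^{-2a\beta L_J}\le\exp\{-q(1-e^{-2a\beta})L\}.$$
For the stated range of $\xi$, it follows that $\mathbf E_J(d\rho_J/d\pi_\xi)^{2a}\le(Z_{\xi\lambda}/Z_\lambda)^{2a}$ at every $\theta$. Therefore $\mathcal C_S(\pi_\xi)\le\log Z_{\xi\lambda}-\log Z_\lambda$. $\square$
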